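\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\bC}{\mathbb C}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\tp}{\intercal}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cF}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\newcommand{\hR}{\widehat R}
\newcommand{\hW}{\widehat W_n}
\newcommand{\F}{\mathrm F}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\W}{W}
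\allowdisplaybreaks

\begin{document}

\title{Limiting spectral distributions of large consistent rank correlation matrices under dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study matrices of pairwise consistent rank correlations, such as Hoeffding's $D$, computed from $n$ observations of a $p$-dimensional vector with continuous margins. Dong, Han, and Yao (2026) proved a semicircle law when the components are mutually independent and $p$ is proportional to $n$. We replace independence by a bound on the spectral norms of the covariance matrices of marginal threshold indicators, and allow $n\lesssim p=o(n^2)$. In this setting, and for their class of kernels, we give necessary and sufficient conditions for the same semicircle law to hold. The conditions involve only pairs and quadruples of components: four-wise independence suffices, and three-wise independence does not. Under an additional variance bound for quadratic forms, we determine the asymptotic spectrum whether or not these conditions hold. This result covers every degenerate rank kernel that is symmetric in the two variables and has a nonzero second projection. Under the same variance bound and for the original class of kernels, we also treat $p\asymp n^2$, where an equation of Marchenko--Pastur type takes over.
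\end{abstract}

\section{Introduction}

Let $X_i=(X_{i,1},\ldots,X_{i,p})^\tp$, $i\in[n]:=\{1,\ldots,n\}$, be independent copies of a random vector with continuous margins, whose law may change with $n$. The components of this vector may be dependent. All our statistics are functions of ranks, so we take the margins to be uniform on $[0,1]$. For $t\in[0,1]^p$ put $Y(t):=(\ind(X_{1,j}\le t_j))_{j\in[p]}$. Writing $\|\cdot\|$ for the spectral norm, we assume
\begin{equation}\label{eq:A}
\kappa:=\sup_n\sup_{t\in[0,1]^p}\big\|\cov(Y(t))\big\|<\infty .
\end{equation}
This is a copula version of the usual bound on the population covariance matrix. Our main regime is
\begin{equation}\label{eq:regime}
p=p(n),\qquad \liminf_{n\to\infty}\frac pn>0,\qquad \frac{p}{n^2}\to0 .
\end{equation}

\subsection{Consistent rank correlations}

Given a symmetric rank-based kernel $h:(\R^2)^m\to\R$, let $\hR_n$ be the $p\times p$ matrix with unit diagonal and off-diagonal entries
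\[
\hR_{jk}=\binom nm^{-1}\sum_{i_1<\cdots<i_m}h\big((X_{i_1,j},X_{i_1,k}),\ldots,(X_{i_m,j},X_{i_m,k})\big).
\]
The principal examples are Hoeffding's $D$ \citep{Hoe}, Blum--Kiefer--Rosenblatt's $R$ \citep{BKR}, and Bergsma--Dassios--Yanagimoto's $\tau^*$ \citep{BD,Yan}. They are called consistent because, for absolutely continuous bivariate laws, their means vanish only under independence. Set
\begin{align*}
k_5(x_1,\ldots,x_5)&=\{\ind(x_1\le x_5)-\ind(x_2\le x_5)\}\{\ind(x_3\le x_5)-\ind(x_4\le x_5)\},\\
k_4(x_1,\ldots,x_4)&=\ind(x_1,x_3<x_2,x_4)+\ind(x_2,x_4<x_1,x_3)\\
&\qquad-\ind(x_1,x_4<x_2,x_3)-\ind(x_2,x_3<x_1,x_4).
\end{align*}
The three kernels have orders $5$, $6$ and $4$. They are the sums, over all permutations of the points $(x_i,y_i)$, of
\[
\tfrac1{16}k_5(x)k_5(y),\qquad \tfrac1{32}k_5(x_1,\ldots,x_5)k_5(y_1,\ldots,y_4,y_6),\qquad \tfrac1{16}k_4(x)k_4(y).
\]

We study the spectrum of
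\[
\hW:=\frac n{\sqrt p}\,(\hR_n-C_n),\qquad\text{and write}\qquad A_n:=\E\hW .
\]
Here $C_n$ is any deterministic symmetric matrix. The natural choices are $I_p$ and $\E\hR_n$, which agree when the components are pairwise independent.

\subsection{Motivation}

For independent components and $p/n\to\gamma\in(0,\infty)$, the limiting spectral distributions of Spearman's and Kendall's matrices are affine images of the Marchenko--Pastur (MP) law \citep{BZ,BLR}. Consistent rank correlations behave differently. \citet{DHY25} found a semicircle limit for Chatterjee's coefficient. \citet{DHY26}, the work closest to ours, then proved a semicircle law for $\sqrt n(\hR_n-I_p)$. Their theorem has three hypotheses: mutually independent components, $p/n\to\gamma$, and a degenerate kernel whose second projection is a product.

These matrices are designed to measure dependence, so it is natural to ask what dependence does to their spectra. For Kendall's and Spearman's matrices this was studied by \citet{LWW} and \citet{WW}. There the leading term is a sample covariance matrix of independent vectors, to which the method of \citet{BZ} applies. In our problem the leading random part contains a degenerate U-statistic of order two. \citet{DHY26} handle it by removing one component at a time, which relies on the independence of the components.

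Two other lines of work are related. Sample covariance matrices built from far more than $p$ independent vectors follow a deformed semicircle law \citep[see][and the references therein]{WZ}. Matrices built from linear codes follow the semicircle law when the dual distance is at least five, whereas first-order Reed--Muller codes give a counterexample at dual distance four \citep{CKX,CX}. Both phenomena have counterparts here. In addition, dependence makes the entries of $\hR_n$ non-degenerate, and for $p\asymp n$ their linear parts also enter the limit.

\subsection{Our results}

Let $F^M$ be the empirical spectral distribution of a symmetric matrix $M$, let $\W(r)$ be the centered semicircle law of radius $r$, and let $\Rightarrow$ denote weak convergence. For $S\subset[p]$ define
\[
\varrho_S:=90^{|S|/2}\int_{[0,1]^S}\Big(\E\prod_{j\in S}\{\ind(X_{1,j}\le t_j)-t_j\}\Big)^2dt .
\]
These are population versions of the Cram\'er--von Mises statistics of \citet{Deh}. In particular, $\varrho_{jk}:=\varrho_{\{j,k\}}$ is the population Blum--Kiefer--Rosenblatt coefficient. In the next two corollaries $\hR_n$ is based on $D$, $R$ or $\tau^*$, and $\sigma$ equals $\sqrt2/3$, $\sqrt2$ or $3\sqrt2/5$, respectively.

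\begin{cor}\label{cor:iff}
Assume \eqref{eq:A} and \eqref{eq:regime}. For $C_n=\E\hR_n$, we have $F^{\hW}\Rightarrow\W(2\sigma)$ in probability if and only if
\begin{equation}\label{eq:crit}
\frac1p\sum_{j\ne k}\Big(\frac np\,\varrho_{jk}+\varrho_{jk}^2\Big)\to0
\qquad\text{and}\qquad
\frac1{p^3}\sum_{|S|=4}\varrho_S^2\to0 .
\end{equation}
For general $C_n$, the same convergence holds if and only if \eqref{eq:crit} holds and $F^{A_n}\Rightarrow\delta_0$.
\end{cor}

The next corollary gives some explicit limits. The symbol $\boxplus$ denotes free additive convolution, and
\[
\zeta_{jk}:=\var\Big(\E\big[h\big((X_{1,j},X_{1,k}),\ldots,(X_{m,j},X_{m,k})\big)\,\big|\,X_1\big]\Big).
\]

\begin{cor}\label{cor:ex}
Let $C_n=\E\hR_n$. The following limits hold almost surely.
\begin{enumerate}[label=(\roman*)]
\item Suppose that any four components are independent. Under \eqref{eq:regime}, $F^{\hW}\Rightarrow\W(2\sigma)$. If instead $p/\binom n2\to y\in(0,\infty)$, the limit is the law of $\sigma(\xi-1)/\sqrt y$, where $\xi$ has the MP law with mean $1$ and variance $y$.
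\item For $p$ a power of $2$ there are vectors, any three of whose components are independent, such that under \eqref{eq:regime}
\[
F^{\hW}\Rightarrow N(0,25\sigma^2/64)\boxplus\W(\sqrt{39}\,\sigma/4).
\]
\item Suppose that $p/n\to\gamma\in(0,\infty)$ and that the components form $p/2$ independent pairs $\{1,2\},\{3,4\},\ldots$ with one fixed copula. Then $F^{\hW}\Rightarrow\mu$, where for large $\Im z$ the Stieltjes transform of $\mu$ is determined by
\[
s(z)=\E\frac1{\xi-z-\sigma^2e\,t},\qquad e=\E\frac t{\xi-z-\sigma^2e\,t},\qquad \Im e>0 .
\]
Here $\xi\sim N(0,m^2\zeta_{12}/\gamma)$, and $t$ is independent of $\xi$ and equals $1\pm\varrho_{12}$ with equal probabilities. If $\zeta_{12}>0$, the support of $\mu$ is unbounded.
\end{enumerate}
\end{cor}

\section{Main results}\label{sec:main}

For $r\in[m]$, let $h_r$ be obtained from $h$ by integrating its last $m-r$ arguments against the uniform law on $[0,1]^2$. Put
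\[
\omega:=\tfrac12m^2(m-1)^2,\qquad \sigma^2:=\omega\,\|h_2\|_{L^2}^2 .
\]

\begin{definition}[Product kernel]
We call $h$ a \emph{product kernel} if $h_2((x,y),(x',y'))=\nu g(x,x')g(y,y')$ almost everywhere, for some $\nu>0$ and some $g$ with $\|g\|_{L^2}=1$.
\end{definition}

\begin{definition}[Regular function]
A bounded Borel function on $[0,1]^r$ is \emph{regular} if its total variation in each variable is bounded uniformly in the other variables.
\end{definition}

Linear combinations, products and partial integrals of regular functions are regular.

\begin{assumption}\label{ass:h}
The kernel $h$ is fixed, is symmetric in its $m$ arguments, depends on them only through coordinatewise ranks, and is unchanged when the two coordinates are exchanged. Moreover, $h_1=0$ almost everywhere and $\sigma>0$.
\end{assumption}

\begin{remark}\label{rem:three}
Invariance under the exchange of coordinates makes $\hR_n$ symmetric, and is implicit in \citet{DHY26}. Their Assumption~2.1 also requires a product kernel whose factor has a suitable eigenexpansion. By \citet[Examples~2.1--2.3]{DHS}, in the form given by \citet[Proposition~2.1]{DHY26}, the kernels of $D$, $R$ and $\tau^*$ satisfy Assumption~\ref{ass:h}. They are product kernels with $\nu=1/30$, $2/30$, $3/30$ and
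\[
g(x,x')=\sqrt{90}\int_0^1\{\ind(x\le t)-t\}\{\ind(x'\le t)-t\}\,dt=\sqrt{90}\sum_{r\ge1}\frac{\psi_r(x)\psi_r(x')}{\pi^2r^2},
\]
where $\psi_r(x)=\sqrt2\cos(\pi rx)$. This gives the values of $\sigma$ used above.
\end{remark}

The second projection of every such kernel is a finite sum of products.

\begin{proposition}\label{prop:kernel}
Under Assumption~\ref{ass:h} the following hold.
\begin{enumerate}[label=(\roman*)]
\item There are finitely many $\mu_a\in\R$ and regular $f_a:[0,1]^m\to\R$ such that $h((x_i,y_i)_{i\in[m]})=\sum_a\mu_af_a(x)f_a(y)$ whenever $x$ and $y$ have no ties. The integral of $f_a$ over any $m-1$ variables is zero.
\item There are $\nu_1,\ldots,\nu_d\in\R$, regular functions $g_1,\ldots,g_d$ on $[0,1]^2$ whose integrals in either variable vanish, and a set $\Omega\subset[0,1]^2$ of full measure such that
\[
h_2((x,y),(x',y'))=\sum_{a=1}^d\nu_ag_a(x,x')g_a(y,y'),\qquad (x,x'),(y,y')\in\Omega .
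\]
For a product kernel one can take $d=1$, $\nu_1=\nu$ and $g_1=g$ almost everywhere.
\end{enumerate}
\end{proposition}

We fix such a representation, with $d=1$ for product kernels, and set
\[
v_a:=\big(g_a(X_{1,j},X_{2,j})\big)_{j\in[p]},\qquad T_{ab}:=\E[v_av_b^\tp].
\]
For a product kernel we drop the index $a$. We then write $v$ for this vector, $v_j$ for its entries, $T=\E[vv^\tp]$, and $t_S=\E\prod_{j\in S}v_j$. Thus $T$ has unit diagonal and off-diagonal entries $t_{jk}:=t_{\{j,k\}}$. For $D$, $R$ and $\tau^*$, Remark~\ref{rem:three} gives $t_S=\varrho_S$.

Two of our theorems use a second measure of dependence, modeled on the condition of \citet{BZ}:
\[
\beta_n:=p^{-2}\sup\big\{\var\big(Y(s)^\tp DY(t)\big):\ s,t\in[0,1]^p,\ D\in\R^{p\times p},\ \|D\|\le1\big\}.
\]

\begin{proposition}\label{prop:models}
Condition \eqref{eq:A} holds in each of the following cases.
\begin{enumerate}[label=(\roman*)]
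\item The components are pairwise independent. If they are four-wise independent, then also $\beta_n=O(p^{-1})$.
\item The copula is Gaussian with correlation matrix $\Sigma$, and $\|\Sigma\|=O(1)$. Then also $\beta_n=O(p^{-1/3})$.
\item The strong mixing coefficients of $X_{1,1},\ldots,X_{1,p}$ are bounded by a fixed nonincreasing summable sequence $\alpha(r)$. Then also $\beta_n=O\big(p^{-1}+p^{-1}\sum_{r\le p}r\alpha(r)\big)=o(1)$.
\end{enumerate}
\end{proposition}

The first theorem says exactly when the limit of the independent case survives. It needs no condition on $\beta_n$.

\begin{thm}\label{thm:iff}
Assume \eqref{eq:A}, \eqref{eq:regime} and Assumption~\ref{ass:h}, and let $h$ be a product kernel. Then $F^{\hW}\Rightarrow\W(2\sigma)$ in probability if and only if all of the following hold:
\[
\text{\rm(a) }F^{A_n}\Rightarrow\delta_0,\qquad
\text{\rm(b) }\frac n{p^2}\sum_{j\ne k}\zeta_{jk}\to0,\qquad
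\text{\rm(c) }\frac1p\sum_{j\ne k}t_{jk}^2\to0,\qquad
\text{\rm(d) }\frac1{p^3}\sum_{|S|=4}t_S^2\to0 .
\]
The convergence is then almost sure if the components are pairwise independent, or if $\beta_n=O(p^{-\delta})$ for some $\delta>0$.
\end{thm}

To describe the spectrum in general, let $\mathbf h$ be the matrix with zero diagonal and off-diagonal entries $h((X_{i,j},X_{i,k})_{i\in[m]})$, and put $H_1:=\E[\mathbf h\mid X_1]-\E\mathbf h$. Let $B_n$ be the centered Gaussian symmetric matrix whose entries have the same covariances as those of $m\sqrt{n/p}\,H_1$. For $M\in\bC^{p\times p}$ write $\Im M=(M-M^*)/(2\mathrm i)$ and
\[
\cS_0[M]:=\frac\omega p\sum_{a,b=1}^d\nu_a\nu_b\tr(MT_{ba})\,T_{ab}.
\]
For real symmetric $M$ and $z\in\bC^+=\{\Im z>0\}$, let $s_M(z)=p^{-1}\tr(M-z)^{-1}$.

\begin{thm}\label{thm:general}
Assume \eqref{eq:A}, \eqref{eq:regime}, Assumption~\ref{ass:h} and $\beta_n\to0$. For each $z\in\bC^+$ the equation
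\begin{equation}\label{eq:MDE}
M=\E\big[(A_n+B_n-z-\cS_0[M])^{-1}\big]
\end{equation}
has a unique solution $M_n(z)$ with $\Im M_n(z)\succ0$. The function $s_n(z)=p^{-1}\tr M_n(z)$ is the Stieltjes transform of a probability measure, and
\[
s_{\hW}(z)-s_n(z)\to0\qquad\text{in probability}.
\]
The convergence is almost sure if $\beta_n=O(p^{-\delta})$ for some $\delta>0$. In particular, if the components are four-wise independent and $C_n=I_p$, then $F^{\hW}\Rightarrow\W(2\sigma)$ almost surely.
\end{thm}

For a product kernel, \eqref{eq:MDE} reduces to one scalar equation:
\begin{equation}\label{eq:scalar}
M_n=\E\big[(A_n+B_n-z-\sigma^2e_nT)^{-1}\big],\qquad e_n=p^{-1}\tr(TM_n).
\end{equation}
The last theorem treats the boundary of \eqref{eq:regime}. Through Corollary~\ref{cor:ex}(i), it shows that the condition $p=o(n^2)$ in Theorem~\ref{thm:iff} cannot be relaxed to $p\le\epsilon n^2$ for any $\epsilon>0$.

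\begin{thm}\label{thm:MP}
Assume \eqref{eq:A}, Assumption~\ref{ass:h} and $\beta_n\to0$. Let $h$ be a product kernel, and let $y_n:=p/\binom n2\to y\in(0,\infty)$. Put $\tau=\sigma\sqrt{y_n}$ and
\[
Q(e):=\Big(A_n-z-\frac{\sigma^2e}{1+\tau e}\,T\Big)^{-1}.
\]
There is $\eta_0$ such that, for $\Im z\ge\eta_0$, the equation $e=p^{-1}\tr TQ(e)$ has a unique solution $e_n$ with $|e_n|\le1/(2\tau)$, and $s_{\hW}(z)-p^{-1}\tr Q(e_n)\to0$ almost surely.
\end{thm}

\begin{remark}
For $C_n=I_p$ we have $\sqrt n(\hR_n-I_p)=\sqrt{p/n}\,\hW$. Theorem~2.1 of \citet{DHY26}, whose radius is $2\sigma\sqrt\gamma$, is therefore the case of mutual independence and $p/n\to\gamma$ in either Theorem~\ref{thm:iff} or Theorem~\ref{thm:general}. We do not treat $p=o(n)$, or models that violate \eqref{eq:A}, such as Gaussian equicorrelation with a fixed positive coefficient.
\end{remark}

\section{Proof of main results}

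Condition \eqref{eq:A} and Assumption~\ref{ass:h} are in force from now on. We write $\|\cdot\|_\F$ and $\|\cdot\|_{S_1}$ for the Frobenius and trace norms, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_q$ for the norm of $L^q(\P)$. The map $D_0$ sets the diagonal of a matrix to zero, so $\|D_0(M)\|\le2\|M\|$. We put $\eta=\Im z$ and drop the index $n$ from $A_n$ and $B_n$. Constants in $\lesssim$ and $O(\cdot)$ may depend on $h$, $\kappa$, $\sup n/p$, $z$, the order of a moment and any fixed functions, but not on $n$ or $A$. For $\Phi:[0,1]^r\to\R$ let
\[
\Phi[X]:=\big(\Phi(X_{1,j},\ldots,X_{r,j})\big)_{j\in[p]}\in\R^p .
\]

\subsection{A proof outline}

Let $K^\circ_{12}:=\sum_a\nu_av_av_a^\tp$, which is almost surely symmetric in $(X_1,X_2)$, and let
\[
K_{12}:=K^\circ_{12}-\E[K^\circ_{12}\mid X_1]-\E[K^\circ_{12}\mid X_2]+\E K^\circ_{12}.
\]
Define $H_i$, $K^\circ_{ii'}$ and $K_{ii'}$ in the same way from the other observations, and set
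\[
L:=\frac m{\sqrt p}\sum_iH_i,\qquad N:=c\sum_{i<i'}K_{ii'},\qquad c:=\frac{m(m-1)}{(n-1)\sqrt p}.
\]
The first step replaces $\hW$ by $A+L+N$. The use of Hoeffding's decomposition and the Gram structure of $K^\circ$ come from \citet{DHY26}. In their setting $L=0$.

Next, we remove observations instead of components. Condition \eqref{eq:A} implies that a single observation changes $L+N$ little in spectral norm. This allows us to replace $\hW$ by
\[
Z:=A+B+\Gamma .
\]
Here $\Gamma$ is a centered Gaussian symmetric matrix, independent of $B$, with
\[
\E[\Gamma_{jk}\Gamma_{ll'}]=\frac\omega p\,\E\big[(K^\circ_{12})_{jk}(K^\circ_{12})_{ll'}\big].
\]
Both $B$ and $\Gamma$ are independent of the data. This step is in the spirit of the central limit theorem of \citet{dJ}, and of the comparison of sums of independent matrices with Gaussian matrices by \citet{BvH}.

Finally, we analyze $Z$ by Gaussian integration by parts, as in \citet{HT}, using the map
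\begin{equation}\label{eq:S}
\cS[M]:=\E[\Gamma M\Gamma]=\frac\omega p\sum_{a,b}\nu_a\nu_b\,\E\big[(v_a^\tp Mv_b)\,v_av_b^\tp\big].
\end{equation}
For a product kernel, the excess of the fourth moment of $\Gamma$ over that of the semicircle law is asymptotically a sum of squares, and the same sum controls the resolvent. For related principles, see the fourth moment theorem of \citet{KNPS} and the alignment parameter of \citet{Tro18}.

\subsection{Technical preparation: reduction to a Gaussian matrix}

The first lemma transfers our assumptions from indicators to regular functions.

\begin{lem}\label{lem:reg}
Let $\Phi,\Psi$ be regular on $[0,1]^r$. Let $I\subset[r]$, $X_I=(X_i)_{i\in I}$ and $D\in\bC^{p\times p}$. Then
\begin{enumerate}[label=(\roman*)]
\item $\|\cov(\Phi[X],\Psi[X]\mid X_I)\|\lesssim1$ almost surely;
\item $\var(\Phi[X]^\tp D\,\Psi[X])\lesssim p^2\beta_n\|D\|^2$;
\item $\E\|\cov(\Phi[X],\Psi[X]\mid X_I)\|_\F^2\le C_\Psi\,p\,\|\Phi\|_{L^2}^2$, where $C_\Psi$ does not depend on $\Phi$ or $n$.
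\end{enumerate}
\end{lem}

\begin{lem}\label{lem:HK}
The matrices
\[
H_1,\qquad \E[v_av_b^\tp\mid X_i]\ \ (i=1,2),\qquad K_{12}-K^\circ_{12},\qquad \E[\mathbf h\mid X_1,X_2]-K^\circ_{12}
\]
have spectral norm $O(1)$ almost surely. Moreover,
\[
\|K_{12}\|_{S_1}+\|K^\circ_{12}\|_{S_1}\lesssim p,\qquad \var(\tr DH_1)\lesssim p^2\beta_n\|D\|^2 .
\]
Under \eqref{eq:regime}, $\|\E B^2\|+\|\E\Gamma^2\|\lesssim1$, and $p^{-1}\E\tr(B+\Gamma)^{2k}+p^{-1}\E\tr\Gamma^{2k}\lesssim1$ for each $k$.
\end{lem}

Let $\ell_n=\log p$ if $p\le n^{3/2}$ and $\ell_n=1$ otherwise, and put $\epsilon_n:=\ell_n\sqrt p/n$. Under \eqref{eq:regime},
\begin{equation}\label{eq:eps}
n^{-1}+p^{-1/2}+cp\lesssim\epsilon_n\to0,\qquad np^{-1/2}\epsilon_n^2=\ell_n^2\sqrt p/n\to0 .
\end{equation}

\begin{lem}\label{lem:V}
Assume \eqref{eq:regime}. For $i\in[n]$ and $J\subset[n]\setminus\{i\}$, the matrix $V=mp^{-1/2}H_i+c\sum_{i'\in J}K_{ii'}$ satisfies $\|V\|_{S_1}\lesssim\sqrt p$, and $\E\|V\|^q\lesssim\epsilon_n^q$ for each $q\ge1$.
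\end{lem}

The steps of the outline are contained in the following four propositions.

\begin{proposition}\label{prop:hoeff}
If $n=O(p)$, then $p^{-1/2}\|\hW-A-L-N\|_\F$ has $L^q$ norm $O(n^{-1/2})$ for each $q\ge2$.
\end{proposition}

\begin{proposition}\label{prop:gauss}
Under \eqref{eq:regime}, $\E\varphi(s_{\hW}(z))-\E\varphi(s_Z(z))\to0$ for each $z\in\bC^+$ and each continuous $\varphi:\bC\to\R$.
\end{proposition}

\begin{proposition}\label{prop:conc}
Under \eqref{eq:regime}, $\|s_{\hW}(z)-\E s_{\hW}(z)\|_q\lesssim\beta_n^{1/2}+n^{-1/5}$ for each $z\in\bC^+$ and each even $q\ge4$. The term $\beta_n^{1/2}$ can be omitted if the components are pairwise independent.
\end{proposition}

\begin{proposition}\label{prop:stab}
Let $\Xi$ be a random real symmetric matrix independent of $\Gamma$ and of the data. Put $G=(\Xi+\Gamma-z)^{-1}$ and
\[
\Delta_n:=p^{-1}\max_{a,b}\E\big|v_a^\tp(G-\E G)v_b\big| .
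\]
There is $\eta_0$, not depending on $n$ or $\Xi$, such that for $\eta\ge\eta_0$ and every deterministic $M$ with $\Im M\succeq0$,
\[
p^{-1}\|\E G-M\|_{S_1}\lesssim\Delta_n+p^{-1}\big\|M-\E(\Xi-z-\cS[M])^{-1}\big\|_{S_1}.
\]
\end{proposition}

\subsection{Proof of Theorem \ref{thm:iff}}

Let $s_{\rm sc}=(-z-\sigma^2s_{\rm sc})^{-1}$ be the Stieltjes transform of $\W(2\sigma)$. By Proposition~\ref{prop:gauss} with $\varphi(s)=|s-s_{\rm sc}(z)|$, it suffices to prove the equivalence with $Z$ in place of $\hW$. The almost sure statement then follows from Proposition~\ref{prop:conc} with large $q$ and the Borel--Cantelli lemma.

\paragraph{Moments.} Since $\omega\nu^2=\sigma^2$ and $\E|v|^2=p$,
\begin{equation}\label{eq:m2}
\frac1p\E\tr B^2=\frac{m^2n}{p^2}\sum_{j\ne k}\zeta_{jk},\qquad \frac1p\E\tr\Gamma^2=\frac{\sigma^2}{p^2}\E|v|^4\ge\sigma^2 .
\end{equation}
Lemma~\ref{lem:reg}(i), applied to $g_1^2$, gives $\var(|v|^2)\lesssim p$. As $\E\Gamma^2=\sigma^2p^{-1}\E[|v|^2vv^\tp]$ and $|v|^2\lesssim p$, it follows that
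\begin{equation}\label{eq:G2}
\|\E\Gamma^2-\sigma^2T\|_{S_1}\lesssim\sqrt p .
\end{equation}
Define
\[
\chi_n:=p^{-3}\big|\E v^{\otimes4}\big|^2=p^{-3}\sum_{j,k,l,l'}(\E v_jv_kv_lv_{l'})^2 .
\]
We have $0\preceq\E[v_j^2vv^\tp]\preceq\|g_1\|_\infty^2T$ and $\|T\|\lesssim1$. Hence the terms with a repeated index sum to at most $6\sum_j\|\E[v_j^2vv^\tp]\|_\F^2\lesssim p^2$, and (d) is equivalent to $\chi_n\to0$.

Let primes denote independent copies. Wick's formula gives
\[
\E\tr\Gamma^4=2\tr(\E\Gamma^2)^2+\E\tr(\Gamma\Gamma'\Gamma\Gamma'),
\]
and the last term equals $\sigma^4p^{-2}\E(v^\tp v')^4=\sigma^4p\chi_n$. Using \eqref{eq:G2} and $\|\E\Gamma^2\|+\|T\|\lesssim1$, we obtain
\begin{equation}\label{eq:m4}
\frac1p\E\tr\Gamma^4=\sigma^4\Big(2+\frac2p\sum_{j\ne k}t_{jk}^2+\chi_n\Big)+o(1).
\end{equation}

\paragraph{Sufficiency.} By (a), $A$ is the sum of a matrix of rank $o(p)$ and a matrix of norm $o(1)$. By (b), $\E\|B\|_\F^2=o(p)$. Lemma~\ref{lem:pert} therefore allows us to replace $Z$ by $\Gamma$. Let $G=(\Gamma-z)^{-1}$. The Gaussian Poincar\'e inequality (Lemma~\ref{lem:gauss}), applied conditionally on $v$, gives
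\[
\E|v^\tp(G-\E G)v|^2\le\E|v^\tp G\Gamma'Gv|^2=\frac{\sigma^2}p\E|v^\tp Gv'|^4 .
\]
Conditionally on $G$, the last expectation equals
\[
(\E v^{\otimes4})^\tp\,(G\otimes G\otimes\overline G\otimes\overline G)\,(\E v^{\otimes4})\le\eta^{-4}p^3\chi_n .
\]
Thus $\Delta_n^2\lesssim\chi_n\to0$. By \eqref{eq:G2} and (c),
\[
\|\cS[I_p]-\sigma^2I_p\|_{S_1}\lesssim\sqrt p+\sqrt p\,\|T-I_p\|_\F=o(p).
\]
Proposition~\ref{prop:stab} with $\Xi=0$ and $M=s_{\rm sc}I_p$, together with the resolvent identity, now yields $\E s_\Gamma(z)\to s_{\rm sc}(z)$ for $\eta\ge\eta_0$. Vitali's theorem extends this to $\bC^+$. Finally, $\var s_\Gamma(z)\le p^{-2}\E|\tr G^2\Gamma'|^2\lesssim p^{-1}$, so the convergence holds in probability.

\paragraph{Necessity.} Suppose that $F^Z\Rightarrow\W(2\sigma)$ in probability. We first remove the outliers of $A$. Let $\pi_M(t)$ be the proportion of eigenvalues of $M$ outside $[-t,t]$. Weyl's inequality for singular values gives $\pi_A(2t)\le\pi_Z(t)+\pi_{B+\Gamma}(t)$. Taking expectations and using Lemma~\ref{lem:HK}, we get
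\[
\limsup_n\pi_A(2t)\lesssim t^{-6},\qquad t>2\sigma .
\]
Let $A^{(r)}$ be $A$ with its eigenvalues outside $[-r,r]$ replaced by zero. Then
\[
\limsup_np^{-1}\tr(A^{(r)})^4\le\int_0^r4t^3\limsup_n\pi_A(t)\,dt\lesssim1
\]
uniformly in $r$. Letting $r\to\infty$ slowly enough with $n$, we obtain matrices $\widetilde A$ with $\rank(A-\widetilde A)=o(p)$ and $p^{-1}\tr\widetilde A^4\lesssim1$.

The expected spectral distribution of $\widetilde A+B+\Gamma$ converges to $\W(2\sigma)$ and has bounded fourth moment. Its second moment therefore converges:
\[
p^{-1}\tr\widetilde A^2+p^{-1}\E\tr B^2+p^{-1}\E\tr\Gamma^2\to\sigma^2 .
\]
By \eqref{eq:m2} the first two terms tend to zero, which proves (a) and (b). Consequently $F^\Gamma\Rightarrow\W(2\sigma)$ in probability. The sixth moments are bounded, so $p^{-1}\E\tr\Gamma^4\to2\sigma^4$. Now \eqref{eq:m4} gives (c) and (d). \qed

\subsection{Proof of Theorem \ref{thm:general}}

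For existence and uniqueness we follow \citet{HRS}. The map $\cS_0$ preserves positive semidefiniteness. Indeed, for $M\succeq0$ and $u\in\bC^p$, both $[\tr MT_{ba}]_{a,b}=[\E v_a^\tp Mv_b]_{a,b}$ and $[\nu_a\nu_bu^*T_{ab}u]_{a,b}$ are positive semidefinite, so the entries of their Schur product have a nonnegative sum. In particular, $\Im\cS_0[M]=\cS_0[\Im M]$.

Let $r>1/\eta$. The right side of \eqref{eq:MDE} is holomorphic on $\{M:\Im M\succ0,\ \|M\|<r\}$. Its norm is at most $1/\eta$, and its imaginary part is at least $\eta\,\E[(\|A+B\|+|z|+Cr)^{-2}]I_p$ for a constant $C$. Lemma~\ref{lem:EH} gives a unique fixed point in this domain, and $r$ is arbitrary. The iterates started at $\mathrm iI_p$ are analytic in $z$ and bounded by $1/\eta$, so their limit $M_n(z)$ is analytic. By dominated convergence in \eqref{eq:MDE}, $-\mathrm i\eta M_n(\mathrm i\eta)\to I_p$ as $\eta\to\infty$. Hence $s_n$ is the Stieltjes transform of a probability measure.

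We now apply Proposition~\ref{prop:stab} with $\Xi=A+B$ and $M=M_n(z)$. Given $Z$, the variable $v_a^\tp(G-\E G)v_b$ has mean $\tr((G-\E G)T_{ba})$, and its variance is $O(p^2\beta_n)$ by Lemma~\ref{lem:reg}(ii). The Poincar\'e inequality and Lemma~\ref{lem:HK} give
\[
\var(\tr GT_{ba})\le\E\big|\tr GT_{ba}G(B'+\Gamma')\big|^2\lesssim\frac np\,p^2\beta_n+p .
\]
Thus $\Delta_n\to0$. By \eqref{eq:S} and Lemma~\ref{lem:reg}(ii),
\[
\|\cS[M]-\cS_0[M]\|_{S_1}\lesssim\sum_{a,b}\E\big|v_a^\tp Mv_b-\E v_a^\tp Mv_b\big|\lesssim p\beta_n^{1/2}.
\]
By \eqref{eq:MDE} and the resolvent identity, the last term in Proposition~\ref{prop:stab} also tends to zero. So $\E s_Z(z)-s_n(z)\to0$ for $\eta\ge\eta_0$, and on all of $\bC^+$ by Vitali's theorem. Propositions~\ref{prop:gauss} and~\ref{prop:conc} transfer this to $s_{\hW}(z)$ in both modes of convergence.

For four-wise independent components and $C_n=I_p$, we have $\beta_n=O(1/p)$, $A=B=0$ and $T_{ab}=\langle g_a,g_b\rangle I_p$. Then
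\[
\cS_0[I_p]=\omega\sum_{a,b}\nu_a\nu_b\langle g_a,g_b\rangle^2I_p=\sigma^2I_p,
\]
so $M_n=s_{\rm sc}I_p$. \qed

\subsection{Proof of Theorem \ref{thm:MP}}

Let $v^{ii'}$ be the vector $v$ computed from $(X_i,X_{i'})$. The matrix $L+N$ differs from
\[
c\nu\sum_{i<i'}\big\{v^{ii'}(v^{ii'})^\tp-T\big\}
\]
by a sum of $n$ independent centered matrices, each of Frobenius norm $O(1)$ by Lemma~\ref{lem:HK}. By Lemma~\ref{lem:burk}, the Frobenius norm of this difference is $O(\sqrt n)$ in every $L^q$, and that of $L+N$ is $O(\sqrt p)$. Also $c\nu=(1+O(1/n))\tau/p$ and $\binom n2\tau/p=\sigma^2/\tau$. Proposition~\ref{prop:hoeff}, Lemma~\ref{lem:pert} and the Borel--Cantelli lemma therefore allow us to replace $\hW$ by
\[
A-\frac{\sigma^2}\tau T+\frac\tau p\sum_{i<i'}v^{ii'}(v^{ii'})^\tp .
\]
Let $G$ be the resolvent of this matrix, and let $D$ be deterministic with $\|D\|\lesssim1$. Changing one observation is a perturbation of rank at most $2n$, so it changes $p^{-1}\tr GD$ by $O(1/n)$. By the bounded differences inequality, $p^{-1}\tr(G-\E G)D\to0$ almost surely and in $L^1$.

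Let $G_1$ be the resolvent with the summand $(1,2)$ removed. Let $G_0$ be the resolvent with all summands involving $X_1$ or $X_2$ removed. Then
\[
G_1-G_0=-G_1(V_1+V_2)G_0,\qquad V_i=\frac\tau p\sum_{i'\ge3}v^{ii'}(v^{ii'})^\tp .
\]
The matrix $V_1G_0$ does not involve $X_2$, and $\|\E[vv^\tp\mid X_1]\|\lesssim1$. Hence
\[
\E|V_1G_0v|^2\lesssim\E\|V_1\|_\F^2\lesssim p^{-2}(np^2+n^2p)\lesssim n .
\]
The same holds for $V_2$, so $\E|(G_1-G_0)v|^2=o(p)$. Since $G_0$ is independent of $v$, Lemma~\ref{lem:reg}(ii) and the rank bound in Lemma~\ref{lem:pert} give
\begin{equation}\label{eq:qf}
p^{-1}v^\tp G_1Dv-p^{-1}\E\tr TGD\to0\qquad\text{in }L^1 .
\end{equation}

Take $\eta_0$ so large that three properties hold for $\eta\ge\eta_0$. First, $\|Q(e)\|\le2/\eta$ on the disc $|e|\le1/(2\tau)$. Second, $e\mapsto p^{-1}\tr TQ(e)$ maps this disc into itself with Lipschitz constant at most $1/2$. Third, $\bar e:=p^{-1}\E\tr TG$ and $p^{-1}v^\tp G_1v$ lie in the disc. Then $e_n$ exists and is unique. With $Q=Q(\bar e)$, the resolvent identity, exchangeability and the Sherman--Morrison formula give
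\[
\frac1p\E\tr D(G-Q)=\frac{\sigma^2}\tau\,\E\bigg[\frac{p^{-1}\tr TGDQ}{1+\tau\bar e}-\frac{p^{-1}v^\tp G_1DQv}{1+\tau p^{-1}v^\tp G_1v}\bigg].
\]
The right side tends to zero by \eqref{eq:qf}. The choice $D=T$ and the contraction property give $\bar e-e_n\to0$. The choice $D=I_p$ finishes the proof. \qed

\subsection{Proof of Corollary \ref{cor:iff}}

Since $t_S=\varrho_S$, Theorem~\ref{thm:iff} leaves one thing to show: under (c), condition (b) is equivalent to $np^{-2}\sum_{j\ne k}\varrho_{jk}\to0$.

Let $\psi_0=1$ and $c^{jk}_{rs}=\E\psi_r(X_{1,j})\psi_s(X_{1,k})$. Then $c^{jk}_{00}=1$, $c^{jk}_{r0}=c^{jk}_{0r}=0$ for $r\ge1$, and
\begin{equation}\label{eq:rho}
\varrho_{jk}=90\sum_{r,s\ge1}\frac{(c^{jk}_{rs})^2}{\pi^4r^2s^2}.
\end{equation}
For $r\ge1$, the expansion in Remark~\ref{rem:three} and \eqref{eq:A} give
\[
\sum_k\sum_{s\ge1}\frac{(c^{jk}_{rs})^2}{\pi^2s^2}=\int_0^1\big|\cov\big(\psi_r(X_{1,j}),Y(t,\ldots,t)\big)\big|^2dt\le\kappa .
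\]
Hence $\sum_{j\ne k}\varrho_{jk}\lesssim p$, and by symmetry the terms of \eqref{eq:rho} with $\max(r,s)>r_0$ contribute $O(p/r_0)$ to this sum. Also $\sum_{j\ne k}\zeta_{jk}=\E\|H_1\|_\F^2\lesssim p$. Both conditions therefore hold along subsequences on which $n/p\to0$. Passing to subsequences, it remains to prove that, under (c),
\[
\sum_{j\ne k}\varrho_{jk}=o(p)\quad\Longleftrightarrow\quad\sum_{j\ne k}\zeta_{jk}=o(p).
\]

We use an approximation principle. Let $\mathcal B_n(\Phi,\Psi)$ be a matrix that is bilinear in regular functions $\Phi,\Psi$ on $[0,1]^m$. Suppose that it obeys the bound of Lemma~\ref{lem:reg}(iii), and also the bound with the roles of $\Phi$ and $\Psi$ exchanged. If $\E\|\mathcal B_n(\Phi,\Psi)\|_\F^2=o(p)$ for all monomials $\Phi=\prod_i\psi_{r_i}(x_i)$ and $\Psi=\prod_i\psi_{s_i}(x_i)$, then the same holds for all regular $\Phi,\Psi$. To see this, approximate $\Phi$ in $L^2$ by a finite combination of monomials. Then keep that combination fixed and approximate $\Psi$.

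Suppose that $\sum\varrho_{jk}=o(p)$, and take $\mathcal B_n=D_0(\cov(\Phi[X],\Psi[X]\mid X_1))$. For monomials, the $(j,k)$ entry is zero or a bounded multiple of some $c^{jk}_{rs}$ with $r,s\ge1$. It is thus $O(\varrho_{jk}^{1/2})$, and the principle applies. Since $\E[\mathbf h\mid X_1]=\sum_a\mu_a\mathcal B_n(f_a,f_a)$, we get $\sum\zeta_{jk}=o(p)$.

Conversely, suppose that $\sum\zeta_{jk}=o(p)$ and $\sum\varrho_{jk}^2=o(p)$. Let $\Phi_i$ be the integral of $\Phi$ over all variables except $x_i$, and take
\[
\mathcal B_n(\Phi,\Psi)=D_0\Big(\cov(\Phi[X],\Psi[X])-\sum_{i=1}^m\cov(\Phi_i[X],\Psi_i[X])\Big).
\]
For monomials this vanishes unless both depend on the same set of at least two variables. In that case the $(j,k)$ entry is a product of at least two coefficients $c^{jk}_{rs}$ with $r,s\ge1$, and is $O(\varrho_{jk})$. So the principle applies again.

Taking $\Phi=\Psi=f_a$ and summing with weights $\mu_a$ gives $\|\E\mathbf h\|_\F^2=o(p)$. Next fix $r,s\ge1$, and take $\Phi=f_a\psi_r(x_1)$ and $\Psi=f_a\psi_s(x_1)$. Then $\Phi_1=\Psi_1=0$. For $i\ge2$, and for $x,y$ outside a null subset of $[0,1]$,
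\[
\sum_a\mu_a\Phi_i(x)\Psi_i(y)=\iint h_2((x',y'),(x,y))\psi_r(x')\psi_s(y')\,dx'dy'=\frac{90\nu}{\pi^4r^2s^2}\psi_r(x)\psi_s(y).
\]
Therefore
\[
\sum_{j\ne k}\Big(\E\big[\mathbf h_{jk}\psi_r(X_{1,j})\psi_s(X_{1,k})\big]-\frac{90\nu(m-1)}{\pi^4r^2s^2}c^{jk}_{rs}\Big)^2=o(p).
\]
Conditioning on $X_1$ bounds the expectation in absolute value by $2(\zeta_{jk}^{1/2}+|\E\mathbf h_{jk}|)$. Thus $\sum_{j\ne k}(c^{jk}_{rs})^2=o(p)$ for all $r,s\ge1$. Together with the tail bound $O(p/r_0)$, this gives $\sum\varrho_{jk}=o(p)$. \qed

\subsection{Proof of Corollary \ref{cor:ex}}

(i) The first statement is part of Theorem~\ref{thm:general}. For the second, apply Theorem~\ref{thm:MP} with $A=0$ and $T=I_p$. The limiting transform solves
\[
\frac1s=-z-\frac{\sigma^2s}{1+\sigma\sqrt y\,s}.
\]
This is the MP equation $1/s_{\rm MP}(w)=-w+1/(1+ys_{\rm MP}(w))$ under the substitution $s(z)=(\sqrt y/\sigma)s_{\rm MP}(1+\sqrt y\,z/\sigma)$.

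(ii) We use a first-order Reed--Muller code. Index the components by $j\in\mathbb F_2^r$, where $p=2^r$. Let $b_j=(-1)^{w_0+\langle j,w\rangle}$, with $(w_0,w)$ uniform on $\mathbb F_2^{r+1}$. Put $X_{1,j}=(1+b_jU_j)/2$, where the $U_j$ are uniform on $[0,1]$ and independent of each other and of $(w_0,w)$. Any three components are independent and uniform. Four distinct components are independent unless their indices sum to zero, in which case the product of their signs $b_j$ is $1$.

We have $\E[\ind(X_{1,j}\le t)-t\mid b_j]=-b_j\min(t,1-t)$ and $\int_0^1\min(t,1-t)^2dt=1/12$. So for $|S|=4$, $\varrho_S=90^2/12^4=25/64$ if the elements of $S$ sum to zero, and $\varrho_S=0$ otherwise. Comparing covariances, we see that the off-diagonal entries of $\Gamma$ have the same joint law as
\[
\sigma p^{-1/2}\big(\tfrac58\,\xi_{j+k}+\tfrac{\sqrt{39}}8\,\xi_{\{j,k\}}\big),
\]
where all the $\xi$'s are independent standard normal variables. The diagonal is negligible by Lemma~\ref{lem:pert}, and $A=B=0$. The characters of $\mathbb F_2^r$ diagonalize $p^{-1/2}[\xi_{j+k}]$, and its eigenvalues are independent standard normal variables. Lemma~\ref{lem:pastur} identifies the limit of $F^Z$. Propositions~\ref{prop:gauss} and~\ref{prop:conc} transfer it to $\hW$.

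(iii) Proposition~\ref{prop:models}(iii) gives \eqref{eq:A} and $\beta_n=O(1/p)$. The matrices $B$ and $T$ are block diagonal, with blocks
\[
\begin{pmatrix}0&\xi\\ \xi&0\end{pmatrix},\quad\xi\sim N(0,m^2\zeta_{12}n/p),\qquad\text{and}\qquad\begin{pmatrix}1&\varrho_{12}\\ \varrho_{12}&1\end{pmatrix}.
\]
The vectors $(1,\pm1)$ diagonalize both. Since $\xi$ is symmetric, \eqref{eq:scalar} is the stated system with $p/n$ in place of $\gamma$. For large $\eta$, the equation for $e$ is a uniform contraction of the closed upper half-plane, so its solution converges as $p/n\to\gamma$. The limit satisfies $-\mathrm i\eta s(\mathrm i\eta)\to1$. Theorem~\ref{thm:general} now gives $F^{\hW}\Rightarrow\mu$ almost surely.

By Proposition~\ref{prop:gauss}, $F^Z\Rightarrow\mu$ in probability. The moment bounds of Lemma~\ref{lem:HK} and Jensen's inequality give
\[
\int x^{2k}d\mu=\lim p^{-1}\E\tr(B+\Gamma)^{2k}\ge\lim p^{-1}\E\tr B^{2k}=(2k-1)!!\,(m^2\zeta_{12}/\gamma)^k .
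\]
If $\zeta_{12}>0$, this rules out bounded support. \qed

\section{Proof of auxiliary results}

\subsection{Proof of Propositions}

\subsubsection{Proof of Proposition \ref{prop:kernel}}

We view $h$ as a function on the symmetric group, a viewpoint developed by \citet{EZ}. If $x$ and $y$ have no ties and have rank permutations $\pi$ and $\pi'$, write $h=\Theta(\pi,\pi')$. By Assumption~\ref{ass:h}, the $m!\times m!$ matrix $\Theta$ is symmetric and has the form $\Theta(\pi,\pi')=\theta(\pi'\pi^{-1})$.

Let $\bar\theta_{kl}$ be the average of $\theta$ over the permutations that send $k$ to $l$, and let $b_k(x)=\binom{m-1}{k-1}x^{k-1}(1-x)^{m-k}$. For independent uniform variables, given $x_i$, the rank $\pi(i)$ equals $k$ with probability $b_k(x_i)$, and the other ranks are then uniformly arranged. Thus
\[
h_1((x,y))=\sum_{k,l}\bar\theta_{kl}b_k(x)b_l(y).
\]
The $b_k$ are linearly independent, so every $\bar\theta_{kl}$ vanishes.

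Fix $\pi'$. As $\pi$ runs over $\{\pi:\pi(i)=k\}$, the product $\pi'\pi^{-1}$ runs over the permutations that send $k$ to $\pi'(i)$. So every column of $\Theta$ sums to zero over each set $\{\pi:\pi(i)=k\}$. The same is then true of every eigenvector with a nonzero eigenvalue. Let $\mu_a$ be the nonzero eigenvalues. Let $f_a(x)$ be the corresponding orthonormal eigenvectors evaluated at the ranks of $x$, with $f_a(x)=0$ if $x$ has ties. In each variable $f_a$ is a step function with at most $2m$ pieces, so it is regular. This proves (i).

For (ii), take $\nu_a=\mu_a$ and $g_a=\int f_a\,dx_3\cdots dx_m$. Now let $h$ be a product kernel. Integrating against $g(y,y')$ shows that $g$ lies in the span of the $g_a$ in $L^2$. Choose a basis of this span among the $g_a$. On a set $\Omega$ of full measure, $g$ and all the $g_a$ agree with their expansions in this basis. The two expressions for $h_2$ have the same coefficient matrix, so they agree on $\Omega\times\Omega$. We take the expansion of $g$ as the new $g_1$. \qed

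\subsubsection{Proof of Proposition \ref{prop:models}}

(i) The matrix $\cov Y(t)$ is diagonal, so $\kappa\le1/4$. The variance in $\beta_n$ depends only on four-dimensional margins, so we may compute it under mutual independence. Resampling $X_{1,j}$ changes the form by at most $|(DY(t))_j|+|(D^\tp Y(s))_j|+|D_{jj}|$. The squares of these bounds sum to $O(p)$, and the Efron--Stein inequality applies.

(ii) The bound on $\kappa$ is known; see \citet{GZ}. Hermite expansion gives $\cov Y(t)=\sum_{r\ge1}D_r\Sigma^{\circ r}D_r$, where $\Sigma^{\circ r}$ is the Schur power and the $D_r$ are diagonal with $\sum_rD_r^2\preceq I_p/4$. Since $\|\Sigma^{\circ r}\|\le\|\Sigma\|$, we get $\|\cov Y(t)\|\le\|\Sigma\|/4$.

For $\beta_n$, write each indicator as a function of the underlying normal variable, and replace it by a linear ramp of width $\epsilon$. This changes the form by $O(p\sqrt\epsilon)$ in $L^2$. The new form has gradient $O(\sqrt p/\epsilon)$, so its variance is $O(p/\epsilon^2)$ by the Poincar\'e inequality. Take $\epsilon=p^{-1/3}$.

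(iii) Row sums give $\kappa\le1/4+2\sum_r\alpha(r)$. Centering $Y(s)$ and $Y(t)$ changes the form by linear terms of variance $O(p)$. The variance of the centered form consists of two covariance terms, each at most $\kappa^2\|D\|_\F^2\le\kappa^2p$, and the sum $\sum D_{jk}D_{ll'}\,\mathrm{cum}_{jkll'}$ of fourth cumulants.

If the four indices have diameter $r\ge1$, they split into two groups at distance at least $r/3$. Making the groups independent changes each mixed moment by $O(\alpha(\lceil r/3\rceil))$ and makes the cumulant vanish. So $|\mathrm{cum}_{jkll'}|\lesssim\alpha(\lceil r/3\rceil)$. There are $O(r)$ pairs $(l,l')$ with $\max(|l-j|,|l'-j|)=r$. Hence
\[
\sum_{l,l'}|\mathrm{cum}_{jkll'}|\lesssim1+\sum_{r\le p}r\alpha(r).
\]
The stated bound follows from $2|D_{jk}D_{ll'}|\le D_{jk}^2+D_{ll'}^2$ and $\|D\|_\F^2\le p$. It is $o(1)$ by Kronecker's lemma. \qed

\subsubsection{Proof of Proposition \ref{prop:hoeff}}

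Apply Hoeffding's decomposition, under the true law of $X_1$, to the matrix-valued kernel $\mathbf h$. The term of order one in $\hW-A$ is $L$. By Lemma~\ref{lem:HK}, the canonical kernel of order two differs from $K_{12}$ by a canonical kernel of Frobenius norm $O(\sqrt p)$, and $K_{12}$ itself contributes $N$. The canonical kernels of order at least three have Frobenius norm $O(p)$. By Lemma~\ref{lem:burk}, the $L^q$ norm in question is at most a constant times
\[
\frac np\big(\sqrt p\,n^{-1}+p\,n^{-3/2}\big)\lesssim n^{-1/2}.
\]
This is the stated bound. \qed

\subsubsection{Proof of Proposition \ref{prop:gauss}}

Stieltjes transforms are bounded by $1/\eta$, so we may assume that $\varphi$ is smooth. For real symmetric $M$ let $\cF(M)=\varphi(s_{A+M}(z))$. By Proposition~\ref{prop:hoeff} and Lemma~\ref{lem:pert}, it suffices to compare $\E\cF(L+N)$ with $\E\cF(B+\Gamma)$. Differentiating the resolvent, and using the chain rule and $\|E\|_{S_1}\le p\|E\|$, we get
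\begin{equation}\label{eq:der}
|\partial^r\cF(M)[E_1,\ldots,E_r]|\lesssim p^{-1}\|E_1\|_{S_1}\prod_{l=2}^r\|E_l\|,\qquad r=1,2,3,
\end{equation}
uniformly in $M$. The derivatives are symmetric, so any argument may carry the trace norm.

For $t\in(0,1)$ let $U=\sqrt t(L+N)+\sqrt{1-t}(B+\Gamma)$. Gaussian integration by parts gives
\begin{equation}\label{eq:interp}
2\frac d{dt}\E\cF(U)=t^{-1/2}\,\E\,\partial\cF(U)[L+N]-\E\,\partial^2\cF(U)[B',B']-\E\,\partial^2\cF(U)[\Gamma',\Gamma'].
\end{equation}
A superscript such as $U^{(1)}$ or $U^{(12)}$ means that all summands of $L+N$ involving the indicated observations are deleted. By Lemma~\ref{lem:V}, each deletion changes the matrix by $O(\epsilon_n)$ in spectral norm, in every $L^q$.

\paragraph{The linear part.} Write $U=U^{(1)}+\sqrt t\,V$ with $V=mp^{-1/2}H_1+c\sum_{i\ge2}K_{1i}$. We have $\E\,\partial\cF(U^{(1)})[H_1]=0$. Exchangeability and Taylor's formula therefore give
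\[
t^{-1/2}\,\E\,\partial\cF(U)[L]=\frac{mn}{\sqrt p}\Big(\E\,\partial^2\cF(U^{(1)})[H_1,V]+O(\epsilon_n^2)\Big).
\]
In $\E\,\partial^2\cF(U^{(1)})[H_1,K_{1i}]$, replacing $U^{(1)}$ by $U^{(1i)}$ costs $O(\epsilon_n)$, by \eqref{eq:der} with the trace norm on $K_{1i}$. The resulting expectation is zero, as we see by integrating over $X_i$. These terms thus contribute $O(np^{-1/2}\,cn\,\epsilon_n)=O(\epsilon_n)$ in total.

The remaining term is $m^2np^{-1}\E\,\partial^2\cF(U^{(1)})[H_1,H_1]$. Here $H_1$ can be replaced by an independent copy, and then $U^{(1)}$ by $U$ at a cost of $O(\epsilon_n)$. By the definition of $B$,
\begin{equation}\label{eq:lin}
t^{-1/2}\,\E\,\partial\cF(U)[L]=\E\,\partial^2\cF(U)[B',B']+O\big(\epsilon_n+np^{-1/2}\epsilon_n^2\big).
\end{equation}

\paragraph{The quadratic part.} Write $K=K_{12}$, $U_0=U^{(12)}$ and
\[
U=U_0+\sqrt t\,(V_1+V_2+cK),\qquad V_i=mp^{-1/2}H_i+c\sum_{i'\ge3}K_{ii'} .
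\]
Let $\phi(E)=\partial\cF(U_0+\sqrt t\,E)[K]$. By \eqref{eq:der} and $\|K\|_{S_1}\lesssim p$,
\[
|\phi(V_1+V_2)-\phi(V_1)-\phi(V_2)+\phi(0)|\lesssim t\,\|V_1\|\,\|V_2\| .
\]
The matrices $U_0$ and $V_1$ do not involve $X_2$, and $\E[K\mid X_1]=0$. So $\E\phi(V_1)=\E\phi(0)=0$, and in the same way $\E\phi(V_2)=0$. Hence $\E\phi(V_1+V_2)=O(t\epsilon_n^2)$. Using \eqref{eq:der} again,
\[
\phi(V_1+V_2+cK)-\phi(V_1+V_2)=c\sqrt t\,\Big(\partial^2\cF(U_0)[K,K]+O\big(p(\|V_1\|+\|V_2\|+cp)\big)\Big).
\]
Since $c\binom n2\asymp np^{-1/2}$ and $c^2\binom n2=(1+O(1/n))\omega/p$, exchangeability yields
\[
t^{-1/2}\,\E\,\partial\cF(U)[N]=\frac\omega p\,\E\,\partial^2\cF(U_0)[K,K]+O\big(\epsilon_n+np^{-1/2}\epsilon_n^2\big).
\]
In the main term, replacing $K$ by $K^\circ_{12}$ costs $O(1/p)$, because $\|K-K^\circ_{12}\|\lesssim1$. We then replace $K^\circ_{12}$ by an independent copy, and $U_0$ by $U$ at a cost of $O(\epsilon_n)$. The main term becomes $\E\,\partial^2\cF(U)[\Gamma',\Gamma']$.

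Together with \eqref{eq:lin} and \eqref{eq:eps}, this shows that \eqref{eq:interp} tends to zero uniformly in $t$. Integration over $t$ completes the proof. \qed

\subsubsection{Proof of Proposition \ref{prop:conc}}

We keep the notation of the previous proof, with $U=L+N$ and with $\varphi$ the real or imaginary part. By Proposition~\ref{prop:hoeff} it suffices to bound $\cF(U)-\E\cF(U)$. With $\E_i=\E[\,\cdot\mid X_1,\ldots,X_i]$, this is the sum of the martingale differences $(\E_i-\E_{i-1})\{\cF(U)-\cF(U^{(i)})\}$. By \eqref{eq:der} and Lemma~\ref{lem:V},
\begin{equation}\label{eq:inc}
\cF(U)-\cF(U^{(i)})=\frac m{\sqrt p}\,\partial\cF(U^{(i)})[H_i]+cS_i+r_i,\qquad S_i:=\sum_{i'\ne i}\partial\cF(U^{(i)})[K_{ii'}],
\end{equation}
where $\|r_i\|_q\lesssim\epsilon_n/\sqrt p$.

The first term in \eqref{eq:inc} is $O(p^{-1/2})$. Given the observations other than $X_i$, it is centered and has variance $O(\beta_n/p)$ by Lemma~\ref{lem:HK}. By Lemma~\ref{lem:burk}(ii), its martingale has $L^q$ norm $O(\beta_n^{1/2}+n^{1/q-1/2})$. This term vanishes under pairwise independence, since then $H_i=0$.

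We claim that $\|S_1\|_q\lesssim n\epsilon_n^{1/2}$. Put
\[
u=\partial\cF(U^{(1)})[K_{12}],\qquad\tilde u=\partial\cF(U^{(12)})[K_{12}],\qquad\widetilde S=\sum_{i\ge3}\partial\cF(U^{(12)})[K_{1i}],
\]
and $w=\|U^{(1)}-U^{(12)}\|$. By \eqref{eq:der},
\[
|u|+|\tilde u|\lesssim1,\qquad|u-\tilde u|\lesssim w,\qquad|S_1-\widetilde S|\lesssim1+nw .
\]
Integration over $X_2$ gives $\E[\tilde u\widetilde S^{q-1}]=0$. By exchangeability,
\[
\E S_1^q=(n-1)\,\E\big[(u-\tilde u)S_1^{q-1}+\tilde u(S_1^{q-1}-\widetilde S^{q-1})\big].
\]
Let $x=\|S_1\|_q/n$, so that $x\lesssim1$. H\"older's inequality and $\|w\|_q+1/n\lesssim\epsilon_n$ give
\[
x^q\lesssim\epsilon_nx^{q-1}+\epsilon_n(x+\epsilon_n)^{q-2}.
\]
Hence either $x\le\epsilon_n$ or $x^2\lesssim\epsilon_n$, which proves the claim.

It follows that $\|cS_i+r_i\|_q\lesssim(\epsilon_n/p)^{1/2}$. By Lemma~\ref{lem:burk}(i), the corresponding martingale has $L^q$ norm at most a constant times $(n\epsilon_n/p)^{1/2}=\ell_n^{1/2}p^{-1/4}\lesssim n^{-1/5}$. \qed

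\subsubsection{Proof of Proposition \ref{prop:stab}}

For every deterministic $M\in\bC^{p\times p}$, \eqref{eq:S} gives
\begin{equation}\label{eq:Sbound}
\|\cS[M]\|_{S_1}\le C\sum_{a,b}\E|v_a^\tp Mv_b|\le C'\|M\|_{S_1},
\end{equation}
with constants depending only on $h$ and $\kappa$. The second inequality follows from the singular value decomposition of $M$, the Cauchy--Schwarz inequality and $\|T_{aa}\|\lesssim1$.

If $\Im M\succeq0$, then $\Im\cS[M]\succeq0$, so $Q_M:=(\Xi-z-\cS[M])^{-1}$ has norm at most $1/\eta$. By the resolvent identity, $M\mapsto\E Q_M$ is Lipschitz in trace norm on $\{\Im M\succeq0\}$, with constant $C'/\eta^2$. Choose $\eta_0^2=2C'$.

Let $Q=Q_{\E G}$, which is a function of $\Xi$. Then $G-Q=-Q(\Gamma+\cS[\E G])G$. Gaussian integration by parts gives $\E[\Gamma G\mid\Xi]=-\E[\cS[G]G\mid\Xi]$. Thus
\[
\E G-\E Q=\E\big[Q\,\cS[G-\E G]\,G\big].
\]
By the first inequality in \eqref{eq:Sbound}, this has trace norm $O(p\Delta_n)$. The result follows from
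\[
\|\E G-M\|_{S_1}\le\|\E G-\E Q\|_{S_1}+\tfrac12\|\E G-M\|_{S_1}+\|\E Q_M-M\|_{S_1}
\]
after rearranging. \qed

\subsection{Proof of the auxiliary lemmas}

\subsubsection{Proof of Lemma \ref{lem:reg}}

Let $\phi_1,\ldots,\phi_p$ be functions on $[0,1]$, each with supremum norm plus total variation at most $b$. Outside a countable set, $\phi_j(x)=\int\ind(x\le t)\,d\lambda_j(t)$ for a signed measure $\lambda_j$ of total variation at most $b$. Hence, almost surely, the vector $\phi=(\phi_j(X_{1,j}))_j$ equals $b$ times an average of vectors $\operatorname{diag}(\varsigma)Y(t)$. The average is over a nonrandom probability measure on $(\varsigma,t)\in[-1,1]^p\times[0,1]^p$.

Variance is convex. So for real $u$ and $D$, and a second vector $\tilde\phi$ of the same kind,
\[
\var(u^\tp\phi)\le b^2\kappa|u|^2,\qquad\var(\phi^\tp D\tilde\phi)\le b^4p^2\beta_n\|D\|^2 .
\]
When all observations but one are fixed, $\Phi[X]$ and $\Psi[X]$ are vectors of this kind, with a uniform $b$. The Efron--Stein inequality now gives (ii), after splitting $D$ into real and imaginary parts. Applied conditionally on $X_I$, it gives (i) for $\Phi=\Psi$. The general case of (i) follows from the Cauchy--Schwarz inequality.

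For (iii), the squared norm of the $j$th row is at most $\|\cov(\Psi[X]\mid X_I)\|\var(\Phi[X]_j\mid X_I)$. Use (i), take expectations, and sum over $j$. \qed

\subsubsection{Proof of Lemma \ref{lem:HK}}

By Proposition~\ref{prop:kernel}, almost surely $\mathbf h=D_0(\sum_a\mu_af_a[X]f_a[X]^\tp)$, $\E[f_a[X]\mid X_1]=0$ and $\E[v_a\mid X_i]=0$. Therefore
\begin{align*}
\E[\mathbf h\mid X_1]&=D_0\Big(\sum_a\mu_a\cov(f_a[X]\mid X_1)\Big),\qquad\E[v_av_b^\tp\mid X_i]=\cov(v_a,v_b\mid X_i),\\
\E[\mathbf h\mid X_1,X_2]&=D_0\Big(K^\circ_{12}+\sum_a\mu_a\cov(f_a[X]\mid X_1,X_2)\Big).
\end{align*}
The entries of $K^\circ_{12}$ are bounded, so the four spectral norm bounds follow from Lemma~\ref{lem:reg}(i). The trace norm bounds then follow from $|v_a|^2\lesssim p$. Conditioning reduces variance, so
\[
\var(\tr DH_1)\le\var\Big(\sum_a\mu_af_a[X]^\tp D_0(D)f_a[X]\Big),
\]
and Lemma~\ref{lem:reg}(ii) applies. Finally,
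\[
\E B^2=\frac{m^2n}p\E H_1^2,\qquad\E\Gamma^2=\frac\omega p\E(K^\circ_{12})^2\preceq\frac{\omega d}p\sum_a\nu_a^2\,\E\big[|v_a|^2v_av_a^\tp\big].
\]
Both have bounded norm under \eqref{eq:regime}. Lemma~\ref{lem:gauss} gives the moment bounds. \qed

\subsubsection{Proof of Lemma \ref{lem:V}}

By Lemma~\ref{lem:HK}, $\|V\|_{S_1}\lesssim\sqrt p+cnp\lesssim\sqrt p$. Let $P_{i'}$ be the matrix $\sum_av_av_a^\tp$ computed from $(X_i,X_{i'})$. For a constant $C$ we have $-C(P_{i'}+I_p)\preceq K_{ii'}\preceq C(P_{i'}+I_p)$. So
\[
\|V\|\lesssim p^{-1/2}+c\,\Big\|\sum_{i'\in J}P_{i'}\Big\| .
\]
Given $X_i$, the $P_{i'}$ are independent and positive semidefinite, with $\|P_{i'}\|\le Cp$ and $\|\E[P_{i'}\mid X_i]\|\le C$. Lemma~\ref{lem:chernoff} gives
\[
\P\Big(\Big\|\sum_{i'\in J}P_{i'}\Big\|\ge Cpu\Big)\le p\Big(\frac{\mathrm en}{pu}\Big)^u,\qquad u\ge n/p .
\]
Since $n\lesssim p$, the right side is at most $\mathrm e^{-u/2}$ once $u$ exceeds a large multiple of $\log p$. If $p>n^{3/2}$, then $n/p\le p^{-1/3}$, and the right side is at most $(\mathrm e/u)^u$ for $u\ge3$. In both cases $\|\sum_{i'\in J}P_{i'}\|$ is $O(p\ell_n)$ in $L^q$. As $cp\ell_n\asymp\epsilon_n$, the lemma follows. \qed

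\section{Appendix}

We collect the standard results used above. The first is immediate from the resolvent identity.

\begin{lem}\label{lem:pert}
For real symmetric $p\times p$ matrices $M,M'$, any $D\in\bC^{p\times p}$ and $\eta=\Im z>0$,
\[
|s_M(z)-s_{M'}(z)|\le\frac{\|M-M'\|_\F}{\sqrt p\,\eta^2},\qquad
\big|\tr D\{(M-z)^{-1}-(M'-z)^{-1}\}\big|\le\frac{2\|D\|\rank(M-M')}\eta .
\]
\end{lem}

\begin{lem}[\citealp{Bur,Pin}]\label{lem:burk}
Let $q\ge2$, and let $d_i$ be martingale differences with values in a Hilbert space. With constants depending only on $q$,
\begin{enumerate}[label=(\roman*)]
\item $\|\sum_id_i\|_q^2\le C_q\sum_i\|d_i\|_q^2$;
\item $\E|\sum_id_i|^q\le C_q\big\{\E(\sum_i\E_{i-1}|d_i|^2)^{q/2}+\sum_i\E|d_i|^q\big\}$.
\end{enumerate}
Consequently, a U-statistic of order $r$ with a canonical Hilbert-valued kernel of norm at most $b$ has $L^q$ norm at most $C_{q,r}\,b\,n^{-r/2}$.
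\end{lem}

Here a kernel is canonical if its integral in any one argument vanishes. The last assertion follows by applying (i) $r$ times, each time to the largest remaining summation index.

\begin{lem}[{\citealp[Theorem~1.1]{Tro12}}]\label{lem:chernoff}
Let $P_i$ be independent positive semidefinite $p\times p$ matrices with $\|P_i\|\le b$ and $\|\sum_i\E P_i\|\le\mu$. Then $\P(\|\sum_iP_i\|\ge t)\le p(\mathrm e\mu/t)^{t/b}$ for $t\ge\mu$.
\end{lem}

\begin{lem}\label{lem:gauss}
Let $\Gamma$ be a centered Gaussian symmetric $p\times p$ matrix and $\Gamma'$ an independent copy. For smooth $f$ with bounded first and second derivatives, integration by parts and the Poincar\'e inequality read
\[
\E\,\partial f(\Gamma)[\Gamma]=\E\,\partial^2f(\Gamma)[\Gamma',\Gamma'],\qquad\var f(\Gamma)\le\E|\partial f(\Gamma)[\Gamma']|^2 .
\]
The noncommutative Khintchine inequality \citep{Buc} gives $p^{-1}\E\tr\Gamma^{2k}\le(2k-1)!!\,\|\E\Gamma^2\|^k$.
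\end{lem}

\begin{lem}[\citealp{EH}]\label{lem:EH}
Let $\mathcal D$ be a bounded domain in a complex Banach space. Suppose that the image of a holomorphic map $\mathcal D\to\mathcal D$ has positive distance from the complement of $\mathcal D$. Then the map has a unique fixed point, and its iterates converge to that point.
\end{lem}

\begin{lem}[\citealp{Pas}]\label{lem:pastur}
Let $W$ be a symmetric $p\times p$ matrix with independent $N(0,b^2/p)$ entries on and above the diagonal. If $\Xi$ is symmetric and independent of $W$, and $F^\Xi\Rightarrow\mu$ in probability, then $F^{\Xi+W}\Rightarrow\mu\boxplus\W(2b)$ in probability.
\end{lem}

\end{document}
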